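# Reward Translations and Monotone Circuits: An Exponential Impossibility Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) pursues an ω-regular objective by translating it into rewards. Hahn et al. showed that Rabin conditions have no memoryless translation with a convex aggregator, but memory linear in the number of pairs removes that obstacle. This paper asks how large a translation must be once memory is allowed. We consider reward machines that read the colors of a Markov decision process (MDP) and show their state to the learner. They may toss coins, offer choices, and use arbitrary real rewards and discount factors below one. All of this may be tuned to the MDP. Only the size of the machine must be bounded independently of the MDP and of the required accuracy.

We prove that every such translation yields small monotone circuits, made of minimum, maximum, and scaling gates, for almost-sure satisfaction. For upward-closed Muller conditions we prove the converse, so that reward size and circuit size agree up to a polynomial in these sizes and the number of colors. Two unconditional consequences follow. There are conditions on $k$ colors for which stationary optimal strategies are computable in polynomial time, yet every translation has size $2^{k^{\Omega(1)}}$. There are also conditions whose translations are polynomial with coins and of size $2^{k^{\Omega(1)}}$ without them.

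## 1 Introduction

A reinforcement learner optimizes a scalar signal, so a logical requirement must be compiled into such a signal before learning starts. For ω-regular objectives, the compiler builds a finite machine that runs beside the environment and pays rewards [7, 11, 12]. The learner works on the product of the two, and the size of the machine determines how many values it must estimate.

Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [13] showed that this compilation can need memory that optimal strategies do not need. Rabin conditions have positional optimal strategies, but no memoryless reward translation with a convex aggregator. In that case the damage is small: a condition with $r$ pairs is handled by $r+1$ copies of the automaton and a sink, if the learner resolves a nondeterministic choice [12, 14]. One may therefore hope that rewards are an efficient interface for every objective that is easy to optimize in a known MDP. *We show that this hope fails by an exponential margin for machines of bounded size, and that the obstacle is monotone circuit complexity.*

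Lower bounds for automata do not settle the question. A reward machine need not come from an automaton for the objective. It can randomize, cancel large rewards against large penalties, and exploit time scales that depend on the environment. Our model permits all of these. It requires that the machine read only colors, that its state be visible, and that one size bound serve for all finite MDPs and all accuracies. We call the least such bound the *reward size* of the objective, and prove the following.

- For every Borel objective, small reward size implies small *cost circuits* for almost-sure satisfaction, viewed as a function of the available actions (Theorem 1). Cost circuits lie between monotone Boolean and monotone real circuits.
- For upward-closed Muller conditions, cost circuits convert back into reward machines (Theorem 2). This determines their reward size up to a polynomial (Corollary 1).
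- Some upward-closed conditions that can be optimized in polynomial time have exponential reward size (Theorem 3).
- Coins can shrink a translation exponentially, compared with every translation that does not randomize its state (Theorem 4).

The main difficulty is that the numbers in the machine are unrestricted. Value iteration is monotone, but its running time grows with the horizon. Linear programming leads to the monotone linear programs of [19], for which we know of no superpolynomial lower bound. We show instead that a monotone circuit with $O(n^4)$ gates approximates the optimal cost of an MDP of size $n$ within a factor $n^{O(n)}$, whatever its probabilities and nonnegative costs are. This crude estimate suffices, because a correct translation must separate winning from losing MDPs by an arbitrarily large factor.

Section 2 fixes notation. Section 3 introduces cost circuits and proves the approximation lemma. Section 4 defines reward machines, and Sect. 5 contains the main theorems. Section 6 discusses related work and the limits of the results.

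## 2 Objectives and Markov Decision Processes

Let $C$ be a set of $k$ colors. An *objective* is a Borel set $L\subseteq C^\omega$. A *Muller condition* is a family $\mathcal F$ of nonempty subsets of $C$. We identify it with the objective that the set of colors seen infinitely often belongs to $\mathcal F$. It is *upward-closed* if $X\in\mathcal F$ and $X\subseteq Y\subseteq C$ imply $Y\in\mathcal F$. These are the conditions expressible in generalized Büchi form, and they may be read as monotone Boolean functions.

An *MDP* $\mathcal M$ has finite sets $S$ of states and $A$ of actions. Each action belongs to one state and specifies a distribution on $C\times S$, from which the emitted color and the next state are drawn. Every state has an action. A strategy is *stationary* if its distribution over actions depends only on the current state, and *positional* if it is also pure. We write $P^{\mathcal M}(s)$ for the supremum, over all strategies, of the probability of the objective from $s$.

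An *end component* is a set of actions whose states are strongly connected and closed under those actions. Almost surely, the actions taken infinitely often form an end component [5]. For upward-closed $\mathcal F$, call a maximal end component *good* if its set of colors is in $\mathcal F$. Then $P^{\mathcal M}(s)$ is the maximal probability of reaching a good component. It is attained by the *standard strategy*, which reaches the good components optimally and then picks uniformly among the actions of the component reached. This strategy is stationary, and can be computed in polynomial time with at most $|S|$ membership tests for $\mathcal F$.

## 3 Cost Circuits

**Definition 1 (Cost Circuit).** A *cost circuit* over a finite set $I$ is an acyclic circuit that is evaluated on a subset $X\subseteq I$. Its gates are:

- *inputs* $i\in I$, with value $0$ if $i\in X$ and $\infty$ otherwise;
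- *constants* in $[0,\infty)$;
- the *minimum* or *maximum* of two gates;
- the *scaling* of a gate by a fixed factor in $(0,\infty)$.

It *accepts* $X$ if its output is less than $1$. For an upward-closed $\mathcal F$, let $\mathrm{cc}(\mathcal F)$ be the least number of gates in a cost circuit over $C$ that accepts exactly the members of $\mathcal F$.

*Remark 1.* A monotone Boolean circuit is a cost circuit, with minimum for disjunction and maximum for conjunction. A *monotone real circuit* [21] has Boolean inputs and output, and each gate computes a nondecreasing real function of at most two arguments. Replacing every value $v$ by $1/(1+v)$, and adding a threshold gate at the output, turns a cost circuit into a monotone real circuit.

A *stopping MDP* has finitely many nodes, including a start $v_0$ and a sink $\bot$ without actions. Each action $b$ has a source $\mathrm{src}(b)$, a cost $\rho(b)\ge0$, and a distribution $p(b,\cdot)$ on nodes. Every strategy reaches $\bot$ almost surely. A set $X$ of actions is *admissible* if it contains an action at every node other than $\bot$. Let $V_X(v)$ be the least expected total cost from $v$ when only actions in $X$ are used.

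**Lemma 1 (Monotone Approximation).** *For a stopping MDP with at most $n$ nodes and fewer than $n$ actions, there is a cost circuit $D$ over its actions, with $O(n^4)$ gates, such that every admissible $X$ satisfies*
$$n^{-2n}\,V_X(v_0)\;\le\;D(X)\;\le\;n^{2n+2}\,V_X(v_0).$$

*Proof.* Form a directed multigraph with an edge $(b,w)$ from $\mathrm{src}(b)$ to $w$ whenever $p(b,w)>0$. Add a *return edge* from $\bot$ to $v_0$. There are at most $n^2$ edges.

Let $[b]\in\{0,\infty\}$ be the input for $b$. Set $D_0(v,t)=0$ for all nodes $v,t$, and define
$$\pi_i(b)=\max\Big\{[b],\ \rho(b),\ \max_{w:\,p(b,w)>0}p(b,w)\,D_i\big(w,\mathrm{src}(b)\big)\Big\}.$$
In round $i$, the edge $(b,w)$ has *price* $\pi_i(b)/p(b,w)$, and the return edge has price $0$. Let $D_{i+1}(v,t)$ be the minimum, over paths from $v$ to $t$, of the largest price on the path. The empty path gives $0$, and the absence of a path gives $\infty$. The output is $D=D_n(v_0,\bot)$.

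The Floyd–Warshall recursion computes a round with $O(n^3)$ gates. The constants $\infty$ that stand for missing paths can be eliminated by simplification. Fix $X$ and write $V=V_X$.

*Upper bound.* Let $y(b)$ be the expected number of uses of $b$ from $v_0$ under an optimal positional strategy, so that $\sum_b y(b)\rho(b)=V(v_0)$. Give $(b,w)$ the flow $y(b)p(b,w)$, and give the return edge flow $1$. This is a circulation.

If an edge from $t$ to $v$ has flow $f>0$, then some path from $v$ to $t$ has all its flows at least $f/n^2$. Otherwise, the set of nodes reachable from $v$ along such edges would receive flow at least $f$ and emit less than $f$.

We show by induction that, if a path from $v$ to $t$ has all its flows at least $f>0$, then
$$D_i(v,t)\le n^{2i}\,V(v_0)/f. \tag{1}$$
This is clear for $i=0$. Let $(b,w)$ be an edge of the path. Since $y(b)>0$, we have $[b]=0$ and $\rho(b)\le V(v_0)/y(b)$. Every successor $w'$ of $b$ has a path back to $\mathrm{src}(b)$ with flows at least $y(b)p(b,w')/n^2$. Applying (1) to these paths gives
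$$\pi_i(b)\le n^{2i+2}\,V(v_0)/y(b).$$
The price of $(b,w)$ is therefore at most $n^{2i+2}V(v_0)/f$, which proves (1) for $i+1$. The return edge yields a path from $v_0$ to $\bot$ with flows at least $1/n^2$, and the upper bound follows.

*Lower bound.* We show by induction that, if at most $i$ nodes have value greater than $V(t)$, then
$$V(v)-V(t)\le n^{2i}\,D_i(v,t)\qquad\text{for all }v. \tag{2}$$
For $i=0$ the left side is not positive.

For the step, suppose that at most $i+1$ nodes have value greater than $V(t)$. We may assume that $V(v)>V(t)$ and that $D_{i+1}(v,t)$ is finite. Take a simple path that attains it, and cut the path at its first node of value at most $V(t)$. Fewer than $n$ edges remain. Hence one of them, from $u$ to $w$, satisfies
$$V(u)>V(t)\qquad\text{and}\qquad V(u)-V(w)\ge\big(V(v)-V(t)\big)/n.$$
It is not the return edge, because $V(\bot)=0\le V(t)$. So it is an edge $(b,w)$ of finite price, and $b\in X$.

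At most $i$ nodes have value greater than $V(u)$, so (2) applies with target $u$. The Bellman inequality $V(u)\le\rho(b)+\sum_{w'}p(b,w')V(w')$ gives
$$p(b,w)\big(V(u)-V(w)\big)\le\rho(b)+\sum_{w'\ne w}p(b,w')\big(V(w')-V(u)\big)\le n^{2i+1}\pi_i(b),$$
since each of the at most $n$ terms in the middle is at most $n^{2i}\pi_i(b)$. Thus $V(v)-V(t)$ is at most $n^{2i+2}$ times the price of $(b,w)$, which proves (2) for $i+1$. Taking $v=v_0$, $t=\bot$, and $i=n$ completes the proof. ∎

## 4 Reward Machines

The next definition combines reward machines [26] with probabilistic updates [8] and with nondeterminism resolved by the learner [12].

**Definition 2 (Reward Machine).** A *reward machine* $\mathcal R$ has a finite set $Q$ of states, an initial state $q_0$, and a nonempty finite set of *moves* for each pair $(q,c)\in Q\times C$. A move $m$ has a real reward $r(m)$, a distribution $\delta(m)$ on $Q$, and a discount factor $\gamma(m,q')\in[0,1)$ for each successor $q'$. The *size* of $\mathcal R$ is its total number of moves. It is *chance-free* if every $\delta(m)$ is a point distribution.

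The size is at least $k|Q|$. We count moves because a tabular learner keeps a value for each of them.

The product $\mathcal M\times\mathcal R$ has two kinds of nodes. At $(s,q)$ the learner picks an action of $s$, and the MDP draws $(c,s')$. At the resulting node $(s',q,c)$ the learner picks a move $m$ for $(q,c)$, the machine draws $q'$, and play continues at $(s',q')$. The *return* is
$$\sum_{i\ge0}r(m_i)\prod_{j<i}\gamma(m_j,q_{j+1}).$$
A strategy is *reward-optimal* if it maximizes the expected return from every node. A positional strategy is reward-optimal exactly when all its choices attain the maximum in the Bellman equation [22].

**Definition 3 (Reward Size).** A machine is *$\varepsilon$-faithful* for $L$ on $\mathcal M$ if every reward-optimal positional strategy satisfies $L$ from $(s,q_0)$ with probability at least $P^{\mathcal M}(s)-\varepsilon$, for every $s$. The *reward size* $\mathrm{rs}(L)$ is the least $z$ such that, for every finite $\mathcal M$ and every $\varepsilon>0$, some machine of size at most $z$ is $\varepsilon$-faithful on $\mathcal M$. The *chance-free reward size* $\mathrm{rs}_0(L)$ is defined in the same way with chance-free machines.

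The whole machine may depend on $\mathcal M$ and $\varepsilon$, so the definition allows any number of hyperparameters.

*Remark 2 (Other Aggregators).* Suppose that a translation uses a criterion whose value on finite Markov chains is a limit of returns, along some sequence of rewards and discounts. A product has finitely many positional strategies. Far enough along the sequence, every reward-optimal one is therefore also best among them for the criterion. Such criteria cannot reduce the size.

This applies to average reward, reward per positive cost, total and reachability sums with convergent expectations, and limit superior and inferior; see [10, 22]. Random rewards can be replaced by their means. In particular, by [11, 12], a complete good-for-MDPs Büchi automaton for $L$ with $z$ transitions gives $\mathrm{rs}_0(L)\le z$.

## 5 The Size of Reward Translations

### 5.1 From Machines to Circuits

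Fix an objective $L$ and an MDP $\mathcal M$ with a state $s_0$ that has exactly one action. A set $X\subseteq A$ is *admissible* if it contains an action of every state. It then defines a sub-MDP $\mathcal M_X$. Call $X$ *winning* if $P^{\mathcal M_X}(s_0)=1$, and *losing* otherwise.

Given a machine, let $U_X(v)$ be the optimal expected return from node $v$ of $\mathcal M_X\times\mathcal R$, and let $v_0=(s_0,q_0)$. Faithfulness says nothing directly about these values, but it forces a gap between them.

**Lemma 2 (Gap).** *Let $\mathrm{rs}(L)$ be finite and $0<\eta<1$. There is a machine of size at most $\mathrm{rs}(L)$ such that, for every winning $X$ and losing $Y$,*
$$U_A(v_0)-U_X(v_0)\;<\;\eta\,\big(U_A(v_0)-U_Y(v_0)\big).$$
*The same holds for $\mathrm{rs}_0(L)$ and chance-free machines.*

*Proof.* Take the disjoint union of all the $\mathcal M_X$. For each winning $X$ and losing $Y$, add a state $t_{X,Y}$ with two actions. The first behaves like the action of $s_0$ in $\mathcal M_X$. The second behaves like that action in $\mathcal M_A$ with probability $1-\eta$, and like that action in $\mathcal M_Y$ with probability $\eta$.

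The optimal satisfaction probability at $t_{X,Y}$ is $1$. The second action loses at least $\eta\big(1-P^{\mathcal M_Y}(s_0)\big)>0$. Choose $\varepsilon$ below all these losses, and choose an $\varepsilon$-faithful machine for the combined MDP.

No reward-optimal positional strategy takes the second action at $(t_{X,Y},q_0)$. That action is therefore strictly worse in the Bellman equation:
$$U_X(v_0)>(1-\eta)\,U_A(v_0)+\eta\,U_Y(v_0).$$
Rearranging proves the claim. ∎

**Theorem 1 (Machines to Circuits).** *Let $L$ be a Borel objective of finite reward size, and let $\mathcal M$ and $s_0$ be as above. There is a cost circuit over $A$, with $O\big((|A|\cdot\mathrm{rs}(L))^4\big)$ gates, that accepts every winning set and no losing set.*

*Proof.* If there are no winning sets or no losing sets, a constant suffices. Otherwise, let
$$n=2|A|\,\mathrm{rs}(L)+1,\qquad \eta=n^{-4n-2},$$
and take the machine of Lemma 2.

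Read discounting as stopping: a move $m$ reaches $q'$ with probability $\delta(m)(q')\gamma(m,q')$, and reaches a sink $\bot$ with the remaining probability. The product then has at most $n$ nodes and fewer than $n$ actions. Write $p(b,\cdot)$ and $r(b)$ for the distribution and reward of a product action $b$, and put $U_X(\bot)=0$.

We remove cancellations by shaping the rewards [18] with the potential $U_A$. Let
$$\rho(b)=U_A(\mathrm{src}(b))-r(b)-\sum_w p(b,w)\,U_A(w).$$
The Bellman equation for $U_A$ shows that $\rho(b)\ge0$. By telescoping, the expected total cost of any strategy from $v$ is $U_A(v)$ minus its expected return. Hence the optimal cost in the product with $\mathcal M_X$ is $V_X=U_A-U_X$.

Apply Lemma 1. Connect each copy of an MDP action to the input for that action, and connect the moves, which are always available, to the constant $0$. For winning $X$ and losing $Y$,
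$$D(X)\le n^{2n+2}V_X(v_0)<n^{-2n}V_Y(v_0)\le D(Y).$$
Dividing the output by the least of the values $D(Y)$, which is positive and finite, gives the required circuit. ∎

### 5.2 From Circuits to Machines

Simulating disjunction by choice and conjunction by chance goes back to Papadimitriou and Tsitsiklis [20]. We run this simulation repeatedly, and check an input by waiting for its color.

**Theorem 2 (Circuits to Machines).** *Let $\mathcal F$ be upward-closed. For every finite MDP there is a $0$-faithful machine for $\mathcal F$ of size at most $2k\,(\mathrm{cc}(\mathcal F)+1)$. Its transition graph does not depend on the MDP.*

*Proof.* Append a scaling gate with factor $1$ to a smallest cost circuit. Number the gates $1,\dots,g$ in topological order, and call the output gate $g$ the *root*.

*Preparing the circuit.* Replace the value $\infty$ of absent inputs by a finite $K$. Let $\beta$ be the minimum of $1$ and all scaling factors. By induction, the new value of gate $i$ is at most its old value, and at least the minimum of its old value and $K\beta^i$. For $K\ge\beta^{-g}$, the same sets are thus accepted.

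Increase the factor of the root slightly, so that accepted sets have output below $1$ and rejected sets have output above $1$. Raising $K$, all constants, and all factors to a common power raises every gate value to that power. For any given $0<\eta\le2^{-g}/g$, we may therefore assume that the gate values $x_i(X)$ satisfy
$$x_g(X)\le\eta\ \text{ if }X\in\mathcal F,\qquad x_g(X)\ge1/\eta\ \text{ if }X\notin\mathcal F.$$
Choose $\Lambda$ so that $\eta\Lambda$ is at least $1$ and at least every scaling factor.

*The machine.* Its states are the gates, and it starts at the root. We describe costs, which are negated rewards. At gate $i$, on color $c$, it behaves as follows.

- At a minimum, maximum, or scaling gate, an argument $j$ is selected. The learner selects it at a minimum gate, and a fair coin does so at a maximum gate. The machine goes to $j$ with probability $\alpha\Lambda^{j-i}\le\eta$, and to the root otherwise. Here $\alpha$ is the factor of a scaling gate, and is $1$ for the other two kinds. The cost is $0$.
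- At a constant $\kappa$, it charges a *fine* of $\kappa\Lambda^{g-i}$ and goes to the root.
- At the input for color $d$, the learner may *wait* or *abort*. Waiting leads to the root at no cost if $c=d$, and otherwise stays at cost $1$. Aborting leads to the root with a fine of $K\Lambda^{g-i}$.
- At the root, the learner may also *idle*, staying there at cost $1$.

There are at most $2kg$ moves. A *round* starts with a non-idle move at the root and ends at the next visit to the root. All but at most $g$ of its steps are waiting steps of cost $1$. We first analyze the mean cost per step.

*Rejecting classes have mean cost at least $1$.* Consider a recurrent class of a positional strategy, with color set $X\notin\mathcal F$. If the class avoids the root, the machine waits forever at one input, and the mean cost is $1$.

Otherwise, rounds end almost surely. We claim that a round at gate $i$ has an expected fine of at least
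$$2^{-i}\Lambda^{g-i}x_i(X).$$
This is clear for constants and for inputs in $X$. An input outside $X$ can be left only by aborting, so the claim holds there too. For the remaining gates it follows by induction. Either argument of a minimum has value at least $x_i(X)$. The larger argument of a maximum is selected with probability at least $1/2$. The probability of continuing supplies the factor $\alpha\Lambda^{j-i}$.

Each round thus has an expected fine of at least $2^{-g}/\eta\ge g$, so its expected cost is at least its expected length. Idle steps cost $1$. The mean cost is therefore at least $1$.

*Good components allow a small mean cost.* Follow the standard strategy in $\mathcal M$. Let $T$ bound the expected time to see any given color of a good component, from any state of that component. Finish the current round, aborting if necessary, and idle until a good component is reached.

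Let $X$ be the color set of that component. From then on, play rounds, select an argument of least value on $X$ at each minimum gate, wait at inputs in $X$, and abort at the others. By induction, the expected fine from gate $i$ is at most $\Lambda^{g-i}x_i(X)$. A round reaches an input with probability at most $\eta$. Its expected cost, and hence the mean cost in the component, is at most $\eta'=\eta(1+T)$.

*Optimal strategies.* Write $P=P^{\mathcal M}$, and let $G(s,q)$ be the optimal expected mean cost, which a positional strategy attains [22]. Since costs are nonnegative, the two estimates give
$$1-P(s)\;\le\;G(s,q)\;\le\;1-P(s)+\eta'. \tag{3}$$
The *loss* of an action of $s$ is $P(s)$ minus the expected value of $P$ at the successor. Choose $\eta$ so that $\eta'$ is below every positive loss and every positive value of $P$.

Let $\sigma$ be a positional strategy that minimizes the mean cost from every node. Under $\sigma$, $G(s,q)$ equals the expectation of $G$ after one step. By (3), every action of $\sigma$ has loss at most $\eta'$, and hence loss $0$. So $P$ is a bounded martingale along the run.

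In a rejecting recurrent class $G\ge1$, and (3) forces $P=0$ there. Thus $P(s)$, the expected limit of the martingale, is at most the probability of reaching an accepting recurrent class. So $\sigma$ is optimal for $\mathcal F$.

Finally, give all moves one discount factor close enough to $1$. As in Remark 2, every reward-optimal positional strategy then minimizes the mean cost. ∎

**Definition 4 (Test MDP).** The MDP $\mathcal M^C$ has two states. The only action of $s_0$ emits a fixed color and leads to $s_1$. For each color $c$, state $s_1$ has an action that emits $c$ and stays in $s_1$.

The admissible sets of $\mathcal M^C$ correspond to the nonempty sets of colors. For upward-closed $\mathcal F$, the winning ones are exactly the members of $\mathcal F$.

**Corollary 1.** *For every upward-closed Muller condition $\mathcal F$ on $k$ colors,*
$$\Omega\big(\mathrm{cc}(\mathcal F)^{1/4}/k\big)\;\le\;\mathrm{rs}(\mathcal F)\;\le\;2k\,\big(\mathrm{cc}(\mathcal F)+1\big).$$

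*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 to $\mathcal M^C$ and fix the input of the initial action to $0$. To reject the empty set as well, take the maximum of the output and the minimum of all color inputs. ∎

*Remark 3.* The lower bound does not depend on complicated environments. When Lemma 2 is applied to $\mathcal M^C$, each $t_{X,Y}$ is the start of an MDP with at most four reachable states and a single biased coin. The difficulty lies in serving all these small MDPs with one machine.

### 5.3 Exponential Lower Bounds

We use two published results. The second extends the bounds of Razborov [24] and of Alon and Boppana [2] to real gates.

- **Tardos [25].** There is a polynomial-time computable graph parameter $\tau$ that does not decrease when edges are added, and that lies between the clique number and the chromatic number.
- **Pudlák [21].** Let $h=\lfloor\frac18(N/\log N)^{2/3}\rfloor$. A monotone real circuit on $N$-vertex graphs that accepts all $h$-cliques and rejects all complete $(h-1)$-partite graphs has size $2^{\Omega((N/\log N)^{1/3})}$.

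Let the colors be the $k=\binom N2$ edges of the complete graph on $N$ vertices. Let $\mathcal T_N$ consist of the nonempty edge sets $X$ with $\tau(X)\ge h$.

**Theorem 3 (Exponential Impossibility).** *Given $N$ and an MDP with rational probabilities, a stationary optimal strategy for $\mathcal T_N$ can be computed in time polynomial in $N$ and the size of the MDP. Nevertheless,*
$$\mathrm{rs}(\mathcal T_N)\ge2^{\Omega((N/\log N)^{1/3})}=2^{k^{1/6-o(1)}}.$$

*Proof.* The condition is upward-closed and has a polynomial-time membership test. The standard strategy proves the first claim.

The condition contains every $h$-clique and no $(h-1)$-colorable graph. By Remark 1, Pudlák's bound applies to $\mathrm{cc}(\mathcal T_N)$. Corollary 1 transfers it to the reward size. ∎

We turn to the role of chance. The condition $\mathcal G_N$, for $N\ge2$, has the $N^3$ triples over $\{1,\dots,N\}$ as colors. A set $X$ of triples *generates* $1$, and it generates $c$ whenever it generates $a$ and $b$ and contains $(a,b,c)$. Let $X\in\mathcal G_N$ if $X$ generates $N$.

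In the *real game* for an upward-closed $\mathcal F$ [15, 16], Alice holds $X\in\mathcal F$ and Bob holds $Y\notin\mathcal F$. They must agree on an element of $X\setminus Y$. In each round, each sends a real number to a referee, who announces whether Alice's is larger. Extending a theorem of Raz and McKenzie [23], Bonet, Esteban, Galesi, and Johannsen [6] proved that the real game for $\mathcal G_N$ requires $N^{\Omega(1)}$ rounds.

**Theorem 4 (The Power of Chance).** *We have $\mathrm{rs}(\mathcal G_N)=O(N^7)$, whereas $\mathrm{rs}_0(\mathcal G_N)\ge2^{N^{\Omega(1)}}$.*

*Proof.* Applying the generation rule $N$ times gives a monotone Boolean circuit with $O(N^4)$ gates. Theorem 2 yields the upper bound.

For the lower bound, let $\mathcal F$ be upward-closed with $z=\mathrm{rs}_0(\mathcal F)$ finite. We solve its real game in $O(\log^2z)$ rounds. Note that a round can transmit a bit, and that $k\le z$. If $Y$ is empty, Bob says so and Alice names any element of $X$.

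Otherwise, the players use the chance-free machine that Lemma 2 provides for $\mathcal M^C$ and $\eta=1/2$. It satisfies $U_X(v_0)>U_Y(v_0)$. Alice follows a reward-optimal positional strategy for $X$. Its run is deterministic. Let $v_0,\dots,v_\ell$ be its nodes of the form $(s,q)$ up to the first repetition $v_\ell=v_j$, so that $\ell\le z+1$. Put
$$e_i=U_X(v_i)-U_Y(v_i).$$
If the step from $v_i$ is also available with $Y$, the Bellman equations give $e_i\le\gamma e_{i+1}$ for some $0\le\gamma<1$. Hence, if $e_i>0$ and $e_{i+1}\le e_i$, that step is unavailable with $Y$ and emits a color in $X\setminus Y$.

The players find such a step by bisection. They maintain indices $a<b$ with $e_a>0$ and $e_b\le e_a$. They start with $(j,\ell)$ if $e_j>0$, and with $(0,j)$ otherwise. At a midpoint $i$, they replace $b$ by $i$ if $e_i\le e_a$, and replace $a$ by $i$ otherwise. Both updates preserve the invariant.

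Alice names the relevant nodes with $O(\log z)$ bits. Each test then takes one round, because $e_i\le e_a$ is equivalent to
$$U_X(v_i)-U_X(v_a)\le U_Y(v_i)-U_Y(v_a),$$
and $e_j>0$ compares $U_X(v_j)$ with $U_Y(v_j)$. After $O(\log z)$ tests we have $b=a+1$, and Alice names the color of that step.

For $\mathcal G_N$, the bound of [6] gives $\log^2z\ge N^{\Omega(1)}$. ∎

By Remark 2, every good-for-MDPs Büchi automaton for $\mathcal G_N$ is exponentially large as well. Table 1 collects the two examples.

**Table 1.** Sizes of reward translations in terms of the number $k$ of colors. Both conditions have stationary optimal strategies that are computable in polynomial time.

| Condition | Without chance | With chance |
|---|---|---|
| $\mathcal G_N$ | at least $2^{k^{\Omega(1)}}$ | $O(k^{7/3})$ |
| $\mathcal T_N$ | at least $2^{k^{1/6-o(1)}}$ | at least $2^{k^{1/6-o(1)}}$ |

## 6 Conclusion

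Earlier limits on reward translations concern their existence. Abel et al. [1] and Hahn et al. [13] exhibit tasks that rewards without additional memory cannot express. Alur et al. [3] rule out translations whose numerical parameters are fixed in advance, for discounted rewards and for average-reward machines that read only labels. Le et al. [17] obtain exact average-reward translations from machines that read the transitions of the MDP and grow with it. On the side of succinctness, probabilistic Büchi automata can be exponentially smaller than nondeterministic ones [4], but their input does not react to their coins as a learner does. Alternating good-for-MDPs automata also save exponentially [14], at the price of turning the MDP into a game.

This paper has studied the size of translations that keep the learning problem an MDP. For machines of bounded size that read colors and expose their state, rewards compute monotonically, however their numbers are chosen. On upward-closed conditions they have the power of cost circuits, up to a polynomial. This makes them exponentially more succinct than nondeterministic good-for-MDPs Büchi automata on some objectives, and exponentially large on others that a planner solves in polynomial time.

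Two questions remain. Theorem 1 holds for every Borel objective, but we have matched it only for upward-closed conditions. Also, its proof uses the requirement that one size bound serve for every accuracy. We do not know whether Theorem 3 survives if a fixed constant error is tolerated.
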